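\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title[DML when only the representer converges]{DML with Learned Representations When Only the Representer Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a learned representation replaces text or images as a control, the causal target is bounded by widening a debiased machine learning (DML) interval for the information discarded. Existing guarantees for these bounds require both the outcome regression and the Riesz representer to be learned faster than $n^{-1/4}$. We show that the outcome regression need not be learned at all. Its learner may be inconsistent, unstable across folds, and picked after the fact from $\exp\{o(\sqrt n)\}$ bounded candidates, and the usual bounds with the normal critical value remain valid. More generally, we find the rate condition for every strength of the sensitivity scenario; at strength zero it is the DML product rate. Without further structure, no procedure of the same precision can weaken this condition. When it fails, an explicit enlargement restores coverage and is optimal up to $o(n^{-1/2})$ for the average treatment effect. Finally, a scenario stated for a baseline representation yields valid bounds from arbitrarily tuned representations, with no rate for either tuned learner and no held-out sample. These bounds narrow as the tuning improves the fit.
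\end{abstract}

\maketitle

\section{Introduction}

An employment agency wants to know whether its training course raises earnings. Caseworkers refer applicants after reading their r\'esum\'es, so the analyst embeds each r\'esum\'e with a language model and controls for the embedding. She knows that the embedding may lose something the caseworkers saw, and she reports a sensitivity analysis. The theory behind that report asks her to believe that she has estimated mean earnings, as a function of several hundred coordinates, with error below $n^{-1/4}$. She has no way to check this, and she tried many prompts and networks before settling on one. We ask how much of that belief her report needs.

Let $Y$ be the outcome, $D$ the treatment, $Z$ the raw object, and $X_\phi$ its representation. Aradillas Fern\'andez et al.~\cite{src} show that DML with $X_\phi$ estimates a representation-based target $\theta_\phi$. Under a sensitivity scenario of strength $c$, the causal target $\theta^\star$ lies within $cS_\phi$ of $\theta_\phi$, where $S_\phi$ is an estimable scale. Their interval for $c=0$ needs the product of the two nuisance errors to be $o_\Pp(n^{-1/2})$ (Theorems~1 and~3 there). Their bounds for $c>0$ need more: each error must be $o_\Pp(n^{-1/4})$ (Theorem~5 and Proposition~2 there).

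We show that $c>0$ asks less of the outcome learner than $c=0$ does. Let $g$ be any function of $(D,X_\phi)$, with mean squared prediction error $R$. Let $\alpha$ be a fitted representer with $L^2$ error at most $r_\alpha$ and Riesz loss $-V$, and let $T$ be the mean of the debiased score at $(g,\alpha)$. Under the scenario,
\begin{equation}
|\theta^\star-T|\le\sqrt{R\,\{c^2V+(1+c^2)\,r_\alpha^2\}}.
\label{eq:intro}
\end{equation}
The error of $g$ does not appear. For fixed $c>0$, the right side exceeds the half-width $c\sqrt{RV}$ that the analyst already reports by only $O(r_\alpha^2)$. A poor outcome fit inflates $R$, and the inflation pays for the bias that the fit causes. We show that it also pays for selection and for dependence across folds.

This leads to answers to three questions.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \emph{How accurate must the learners be?}
Theorem~\ref{thm:main} gives one condition for all $c\ge0$. With nuisance errors $r_g$ and $r_\alpha$, its leading part is
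\[
\min\{r_gr_\alpha,\ r_\alpha^2/c\}+c\,r_\alpha^2=o_\Pp(n^{-1/2}).
\]
For fixed $c>0$ this places no restriction on $r_g$. The theorem allows any choice from a menu of $\exp\{o(\sqrt n)\}$ fits, and it gives an enlarged bound for use when the condition fails.
\item \emph{Could another procedure ask for less?}
Not on the basis of error rates alone. For the average treatment effect (ATE) the condition is necessary, and the enlarged bound attains the asymptotic power envelope (Theorem~\ref{thm:lower}). The order $\sqrt n$ in the menu size is also sharp for the usual bounds (Proposition~\ref{prop:menu}).
\item \emph{What if the representation is tuned and nothing converges?}
If the scenario is stated for a baseline representation, the tuned fits need no rate, limit, or selection margin, and every gain in fit narrows the region (Theorem~\ref{thm:tuned}). With a parametric baseline, no rate assumption remains.
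\end{enumerate}
Section~\ref{sec:illustration} applies the formulas to the demand estimates of~\cite{src}. Regularity conditions and proofs are in the appendices.

\subsection*{Related work}
The bias bound, its scale, and the endpoint estimators are due to Chernozhukov et al.~\cite{long}, who build on DML~\cite{dml} and assume the $n^{-1/4}$ rate for both nuisances. The closest work is~\cite{src}, which carries these results to learned and tuned representations. Wang et al.~\cite{wang} extend the framework to difference-in-differences and study misspecified learners by simulation. Chernozhukov and Shi~\cite{deep} turn allowances for both learning errors into bias-aware intervals, in the tradition of~\cite{ak}; our enlargement is of that kind when $c=0$. Doubly robust inference~\cite{benkeser,calib} tolerates one inconsistent nuisance for a point-identified target, but it modifies the estimator and assumes that the inconsistent learner has a limit.

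The idea that a misspecified nuisance can make a bound conservative is not ours. Dorn, Guo, and Kallus~\cite{dgk} establish it in the marginal sensitivity model. Ji, Lei, and Spector~\cite{jls} establish it for optimal-transport bounds, where they also let the slack of a poor fit absorb cross-fitting error and use a multiplier bootstrap for model selection. Those results rest on weak duality. The endpoint studied here is not a minimum over its two nuisances, and a poor representer makes it too small. Our contribution is to identify which errors correct themselves, at what rates, and with what optimal allowance for the rest.

Normal approximations for cross-fitting ordinarily need the fits to converge~\cite{fava}, and non-normal limits can occur~\cite{heyan}. We avoid this by comparing the bound, from one side, with an oracle average. The comparison is an offset argument~\cite{lrs}, of the type that \cite{src} uses for star aggregation. Our lower bounds use the random-sign mixtures of~\cite{robins} in the structure-agnostic setting of~\cite{bkw,js}, where the necessity of the product rate at $c=0$ is known.

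\subsection*{Notation}
The data are $n$ independent copies of $O=(Y,D,Z)\sim P$, and $W=(D,Z)$. We write $Pf$ and $\E_nf$ for population and sample means, $\norm{\cdot}_q$ for the $L^q(P)$ norm, and $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the $L^2(P)$ norm and inner product. The level $\gamma\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_{1-\gamma}=\Phi^{-1}(1-\gamma)$. A positive number divided by zero is $\infty$.

\section{Setup and the approximation bias}
\label{sec:setup}

\subsection{Targets and scenarios}
We adopt the framework of~\cite{src,long}. Let $m(O,h)$ be linear in $h$, and suppose that $h\mapsto\E[m(O,h)]$ has a Riesz representer $\alpha^\star\in L^2(P_W)$. The causal target is $\theta^\star=\E[m(O,g^\star)]$, where $g^\star=\E[Y\mid W]$. For the ATE, $m(O,h)=h(1,Z)-h(0,Z)$ and $\alpha^\star=D/\pi-(1-D)/(1-\pi)$, with $\pi$ the propensity score.

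A representation $\phi$ determines a closed subspace $\cH_\phi\subseteq L^2(P_W)$, whose elements we call \emph{heads}. For a fixed embedding, $\cH_\phi$ consists of the square-integrable functions of $(D,X_\phi)$. For a fine-tuning pipeline, it is the closed span of the functions that the pipeline can produce. Let $g_\phi$ and $\alpha_\phi$ be the projections of $g^\star$ and $\alpha^\star$ onto $\cH_\phi$, and put
\[
\theta_\phi=\E[m(O,g_\phi)],\quad V_{Y,\phi}=\norm{Y-g_\phi}^2,\quad V_{\alpha,\phi}=\norm{\alpha_\phi}^2,\quad S_\phi=\sqrt{V_{Y,\phi}V_{\alpha,\phi}}.
\]
The approximation bias is
\[
\theta^\star-\theta_\phi=\langle g^\star-g_\phi,\alpha^\star-\alpha_\phi\rangle=\rho\,C_YC_DS_\phi,
\]
where $C_Y^2=\norm{g^\star-g_\phi}^2/V_{Y,\phi}$, $C_D^2=\norm{\alpha^\star-\alpha_\phi}^2/V_{\alpha,\phi}$, and $\rho$ is the cosine of the angle between the two differences (zero if either vanishes). A \emph{scenario} $(\bar\rho,\bar C_Y,\bar C_D)$ is valid if it bounds $(|\rho|,C_Y,C_D)$. Its strength is $c=\bar\rho\,\bar C_Y\bar C_D$, and a valid scenario places $\theta^\star$ between the endpoints $\theta_\phi^\pm=\theta_\phi\pm cS_\phi$.

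\subsection{A bound for imperfect heads}
Everything we report is computed from three scores,
\[
\psi=m(O,g)+\alpha(W)\{Y-g(W)\},\quad \psi_Y=\{Y-g(W)\}^2,\quad \psi_\alpha=2m(O,\alpha)-\alpha(W)^2.
\]
Call their means $T(g,\alpha)$, $R(g)$, and $V(\alpha)$. Every $h\in\cH_\phi$ satisfies $\langle Y-g_\phi,h\rangle=0$ and $\E[m(O,h)]=\langle\alpha_\phi,h\rangle$. For $g,\alpha\in\cH_\phi$ this gives the standard identities
\begin{equation}
\theta_\phi=T+\langle g-g_\phi,\alpha-\alpha_\phi\rangle,\quad
V_{Y,\phi}=R-\norm{g-g_\phi}^2,\quad
V_{\alpha,\phi}=V+\norm{\alpha-\alpha_\phi}^2.
\label{eq:id}
\end{equation}
For error bounds $r_g\in[0,\infty]$ and $r_\alpha\in[0,\infty)$, define the half-width
\begin{equation}
B(R,V):=\max_{0\le x\le\min(r_g,\sqrt R)}\Bigl\{x\,r_\alpha+c\sqrt{(R-x^2)(V+r_\alpha^2)}\Bigr\}.
\label{eq:B}
\end{equation}

\begin{proposition}[Bounds from imperfect heads]
\label{prop:pop}
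Let $g,\alpha\in\cH_\phi$ satisfy $\norm{g-g_\phi}\le r_g$ and $\norm{\alpha-\alpha_\phi}\le r_\alpha$. Then $[\theta_\phi^-,\theta_\phi^+]\subseteq[T\pm B(R,V)]$. For $r_g=\infty$, $B(R,V)$ is the right side of~\eqref{eq:intro}. For any $R,V>0$,
\begin{equation}
0\le B(R,V)-c\sqrt{RV}\le\min\Bigl\{r_gr_\alpha,\ \frac{r_\alpha^2}{2c}\sqrt{R/V}\Bigr\}+\frac{c\,r_\alpha^2}2\sqrt{R/V},
\label{eq:gap}
\end{equation}
where the minimum is read as zero if $r_\alpha=0$.
\end{proposition}

An outcome error of size $x$ moves the center by at most $xr_\alpha$ and adds a multiple of $cx^2$ to the reported half-width. Outcome errors much larger than $r_\alpha/c$ therefore do no harm to coverage. A representer error has no such protection, because it lowers $V$.

\section{Fixed representations}
\label{sec:fixed}
In this section $\cH_\phi$ does not depend on the sample. This covers a fixed embedding, Approach~1 of~\cite{src} (fine-tuning within a fixed pipeline), and Approach~3 there (tuning on a separate sample) once we condition on the tuning sample. We allow $P$, $\phi$, $c$, and the menu size $M$ to vary with $n$.

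\subsection{The estimator}
Split the sample into folds $I_1,\dots,I_K$ with shares $p_k=|I_k|/n$. From the observations outside $I_k$, compute $M\ge1$ pairs of heads $(\hat g_{jk},\hat\alpha_{jk})$, $j\le M$. Choose an index $\hat\jmath$ by \emph{any} rule, which may use the whole sample. Let $\hat\theta$, $\hat R$, and $\hat V$ be the sample means of $\psi$, $\psi_Y$, and $\psi_\alpha$, with each observation in $I_k$ scored at $(\hat g_{\hat\jmath k},\hat\alpha_{\hat\jmath k})$. Let $\hat s_\pm$ be the sample standard deviation of
\[
\psi\pm\frac c2\Bigl\{(\hat V/\hat R)^{1/2}\,\psi_Y+(\hat R/\hat V)^{1/2}\,\psi_\alpha\Bigr\}.
\]
The upper bound of~\cite{src,long} and its enlargement are
\[
U=\hat\theta+c\sqrt{\hat R\hat V}+z_{1-\gamma}\frac{\hat s_+}{\sqrt n},
\qquad
U^B=\hat\theta+B(\hat R,\hat V)+z_{1-\gamma}\frac{\hat s_+}{\sqrt n}.
\]
The lower bounds $L$ and $L^B$ subtract the same terms, with $\hat s_-$ in place of $\hat s_+$. If $\hat R$ or $\hat V$ is not positive, we report the whole line.

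\subsection{Coverage}
Let $r_g$ and $r_\alpha$ be possibly random numbers such that, with probability tending to one,
\begin{equation}
u^2:=\sum_kp_k\norm{\hat g_{\hat\jmath k}-g_\phi}^2\le r_g^2,
\qquad
t^2:=\sum_kp_k\norm{\hat\alpha_{\hat\jmath k}-\alpha_\phi}^2\le r_\alpha^2.
\label{eq:errors}
\end{equation}
The value $r_g=\infty$ is allowed. With $\ell=\log(2M)$, define the \emph{effective outcome error}
\[
\bar r_g:=\min\Bigl\{r_g,\ \frac{r_\alpha+\sqrt{\ell/n}}{c}\Bigr\}.
\]

\begin{theorem}[Coverage at the effective rate]
\label{thm:main}
Suppose Assumption~\ref{ass:main} in Appendix~\ref{app:cond} holds; it consists of moment and nondegeneracy conditions and allows $\log M=o(\sqrt n)$. Suppose also that
\begin{equation}
\sqrt\ell\,(\bar r_g+r_\alpha)=o_\Pp(1).
\label{eq:cons}
\end{equation}
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The enlarged bounds satisfy
\[
\limsup_n\Pp\{U^B<\theta_\phi^+\}\le\gamma,\qquad\limsup_n\Pp\{L^B>\theta_\phi^-\}\le\gamma.
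\]
\item The same holds for the usual bounds $U$ and $L$ if, in addition,
\begin{equation}
\sqrt n\,\bigl(\bar r_g\,r_\alpha+c\,r_\alpha^2\bigr)=o_\Pp(1).
\label{eq:rate}
\end{equation}
\end{enumerate}
Under a valid scenario, both statements hold with $\theta^\star$ in place of the endpoints. If also $\sqrt n\,c\to\infty$, the interval between the lower and upper bounds covers $\theta^\star$ with asymptotic probability at least $1-\gamma$.
\end{theorem}

In part~(ii) the analyst need not know $r_g$ or $r_\alpha$. For $c=0$ and $M=1$, conditions~\eqref{eq:cons} and~\eqref{eq:rate} are the consistency and product-rate conditions of Theorems~1 and~3 of~\cite{src}. For fixed $c>0$, take $r_g=\infty$.

\begin{corollary}[No condition on the outcome error]
\label{cor:main}
Let $c>0$ be fixed. Under Assumption~\ref{ass:main}, the usual bounds $L$ and $U$ have the coverage stated in Theorem~\ref{thm:main} whenever $r_\alpha=o_\Pp(n^{-1/4})$.
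\end{corollary}

The corollary concerns the same statistics, scenario, and target as Proposition~2 of~\cite{src}. For $M=1$, its hypotheses are those of that proposition with the outcome rate deleted. The outcome fits need not agree across folds or converge to anything, and $\hat\theta$ need not be asymptotically normal. The analyst may even report the outcome learner that gives the most favorable bound. A poor outcome fit costs only width.

\subsection{Optimality}
\label{sec:lower}
Consider the ATE with $Y\in\{-1,1\}$, $Z=(X,\xi_1,\xi_2)$, and $X_\phi=(X,\xi_1)$. Let $P_0$ be any law under which $\xi_1$ and $\xi_2$ are independent uniform variables on $[0,1]$, independent of $(Y,D,X)$, and
\begin{equation}
\epsilon\le\pi\le1-\epsilon,\qquad|g^\star|\le1-\epsilon,\qquad s_+\ge\epsilon
\label{eq:interior}
\end{equation}
for some $\epsilon>0$. Here $s_+$ is the population version of $\hat s_+$, defined in Appendix~\ref{app:cond}. Write $\theta_0$, $g_0$, $\alpha_0$, $s_0$, and $B_0$ for the values of $\theta_\phi$, $g_\phi$, $\alpha_\phi$, $s_+$, and $B(V_{Y,\phi},V_{\alpha,\phi})$ at $P_0$.

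As in~\cite{bkw,js}, the analyst is handed the heads $(g_0,\alpha_0)$ and nonrandom bounds on their errors. Let $\cP_n$ be the set of laws that satisfy~\eqref{eq:interior} with $\epsilon/4$ in place of $\epsilon$ and have $\norm{g_0-g_\phi}\le r_g$ and $\norm{\alpha_0-\alpha_\phi}\le r_\alpha$. A statistic $\tilde U$ is \emph{honest} if $\limsup_n\sup_{P\in\cP_n}P\{\tilde U<\theta_\phi^+\}\le\gamma$. It may use the sample, including $Z$, in any way.

\begin{theorem}[Power envelope and necessity of the rate]
\label{thm:lower}
Let $c$ be bounded, $r_\alpha\to0$, $\min(r_g,r_\alpha/c)\to0$, and $\sqrt n\min(r_g,r_\alpha)\to\infty$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Every honest $\tilde U$ satisfies, for all $h\ge0$,
\begin{equation}
\limsup_nP_0\bigl\{\tilde U<\theta_0+B_0+hs_0/\sqrt n\bigr\}\le\Phi(h-z_{1-\gamma}).
\label{eq:envelope}
\end{equation}
The bound $U^B$ is honest and attains equality for every $h$.
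\item An honest bound with $\tilde U=U+o_{P_0}(n^{-1/2})$ exists if and only if~\eqref{eq:rate} holds.
\item If $\bar\rho=1$ and $\bar C_Y,\bar C_D\le\epsilon^4/64$, then (i) and (ii) remain true when honesty requires only coverage of $\theta^\star$ over the laws in $\cP_n$ at which the scenario is valid.
\end{enumerate}
\end{theorem}

Thus~\eqref{eq:B} is the right half-width, including its constants. For fixed $c>0$, the representer rate in Corollary~\ref{cor:main} cannot be traded for a faster outcome rate. The next result shows that the menu cannot be enlarged either.

\begin{proposition}[Size of the menu]
\label{prop:menu}
Fix $c>0$, and let $J=J_n$ be integers with $J/\sqrt n\to\infty$ and $J=o(n)$. There are a law for the ATE and a uniformly bounded menu of $M=2^J$ outcome heads such that, with the exact representer, the smallest of the $M$ bounds $U$ lies below $\theta_\phi^+$ with probability tending to one.
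\end{proposition}

\section{Tuning the representation}
\label{sec:tuning}
The three approaches to tuning in~\cite{src} require, respectively, convergence to the projections onto the span of the pipeline, convergence of the fitted scores, and a separate tuning sample. Each also requires rates for the tuned heads. We remove these requirements by stating the scenario for a fixed \emph{baseline} $\phi$, such as a frozen embedding or a linear model in tabular controls.

\subsection{Gains in fit narrow the region}
Unlike an omitted confounder, $Z$ is observed. Whatever a tuned pair $g,\alpha\in L^2(P_W)$ extracts from it can be deducted from the scenario. Define the gains
\[
G_Y=1-R(g)/V_{Y,\phi},\qquad G_D=V(\alpha)/V_{\alpha,\phi}-1,
\]
which may be negative.

\begin{proposition}[Region for a tuned pair]
\label{prop:tuned}
If $C_Y\le\bar C_Y$ and $C_D\le\bar C_D$ at the baseline, then for all $g,\alpha\in L^2(P_W)$,
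\begin{equation}
|\theta^\star-T(g,\alpha)|\le S_\phi\sqrt{(\bar C_Y^2-G_Y)(\bar C_D^2-G_D)}.
\label{eq:anchored}
\end{equation}
\end{proposition}

The two functions need not share a representation or approximate any projection. At the baseline heads both gains vanish, and~\eqref{eq:anchored} is the region of~\cite{src} with $\bar\rho=1$. Proposition~\ref{prop:sharp} in Appendix~\ref{app:lower} shows that~\eqref{eq:anchored} cannot be shortened in general.

\subsection{Inference}
Let $\tilde\psi_Y$ and $\tilde\psi_\alpha$ be cross-fitted scores for the baseline, with sample means $\tilde R$ and $\tilde V$. Let the tuned pairs $(\hat g_{jk},\hat\alpha_{jk})$, $j\le M$, be arbitrary functions of $W$ computed outside $I_k$. For $\lambda>0$, score the $j$th pair by
\[
\chi^\pm_{j,\lambda}=\psi\pm\frac\lambda2\bigl\{\psi_Y-(1-\bar C_Y^2)\tilde\psi_Y\bigr\}\pm\frac1{2\lambda}\bigl\{(1+\bar C_D^2)\tilde\psi_\alpha-\psi_\alpha\bigr\}.
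\]
With exact baseline heads, optimizing the population mean over $\lambda$ gives the endpoints of~\eqref{eq:anchored}. Writing $\mathrm{sd}_n$ for the sample standard deviation, set
\[
U_{j,\lambda}(z)=\E_n\chi^+_{j,\lambda}+\frac{z\,\mathrm{sd}_n(\chi^+_{j,\lambda})}{\sqrt n},
\qquad
L_{j,\lambda}(z)=\E_n\chi^-_{j,\lambda}-\frac{z\,\mathrm{sd}_n(\chi^-_{j,\lambda})}{\sqrt n}.
\]

\begin{theorem}[Inference under unrestricted tuning]
\label{thm:tuned}
Suppose Assumption~\ref{ass:tuned} in Appendix~\ref{app:cond} holds; it allows $\log M=o(\sqrt n)$, and its only condition on accuracy is that the baseline heads have errors $o_\Pp(n^{-1/4})$. Suppose $C_Y\le\bar C_Y$ and $C_D\le\bar C_D$ at the baseline.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item If $\hat\lambda$ converges in probability to a positive constant, then
\[
\limsup_n\Pp\Bigl\{\min_jU_{j,\hat\lambda}(z_{1-\gamma})<\theta^\star\Bigr\}\le\gamma,
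\]
and the symmetric statement holds for $\max_jL_{j,\hat\lambda}(z_{1-\gamma})$.
\item If $z>0$ and $z^2$ is the $(1-\gamma)$-quantile of the chi-squared law with three degrees of freedom, then
\[
\liminf_n\Pp\Bigl\{\sup_{j,\lambda}L_{j,\lambda}(z)\le\theta^\star\le\inf_{j,\lambda}U_{j,\lambda}(z)\Bigr\}\ge1-\gamma.
\]
\end{enumerate}
\end{theorem}

In part~(i), take $\hat\lambda=(\bar C_D/\bar C_Y)(\tilde V/\tilde R)^{1/2}$ and include the baseline heads in the menu. Their bound is exactly $U$ with $\bar\rho=1$, so the reported minimum is at most the bound of~\cite{src} in every sample. For $\bar\rho<1$, report the smaller of the baseline's $U$ and $\min_jU_{j,\hat\lambda}+n^{-1/2}\log n$; by~\eqref{eq:compare2} below, the second falls short of $\theta^\star$ with probability tending to zero. Part~(ii) estimates the full region~\eqref{eq:anchored}, with a critical value that does not depend on $M$. An empty interval rejects the scenario.

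If $\cH_\phi$ has fixed finite dimension, least squares and Riesz regression give baseline errors $O_\Pp(n^{-1/2})$. No assumption on the accuracy of any machine learner is then left. The menu may contain all two-point mixtures of the candidates with weights on a grid of mesh $1/n$, as in star aggregation. It may also contain all bounded fits with a description of $o(\sqrt n)$ bits in a fixed code, and such fits can be tuned on the whole sample. Table~\ref{tab:compare} compares the requirements.

\begin{table}[ht]
\caption{Requirements for confidence bounds on $\theta^\star$ at fixed $c>0$}
\label{tab:compare}
\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
&\cite{src}, fixed $\phi$&Corollary~\ref{cor:main}&\cite{src}, Approach 2&Theorem~\ref{thm:tuned}(i)\\
\midrule
Scenario for&$\phi$&$\phi$&tuned representations&baseline\\
Outcome rate&required&none&every candidate&baseline only\\
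Representer rate&required&required&every candidate&baseline only\\
Limit of fitted scores&implied&not needed&required&baseline only\\
Menu size&one&$\exp\{o(\sqrt n)\}$&fixed&$\exp\{o(\sqrt n)\}$\\
Critical value&normal&normal&max-$t$, absent a margin&normal\\
\bottomrule
\end{tabular}
\end{table}

\section{Illustration: the demand estimates}
\label{sec:illustration}
We use only point estimates published in~\cite{src} and ignore their sampling error. The fine-tuned model with all modalities has $\hat\theta=-1.129$ and scale $3.51$, and demand is elastic below $-0.605$. The strongest scenario considered there has $c=0.0513$ and half-width $0.180$.

Allow any outcome error, and suppose that the representer's excess Riesz loss is at most a share $\kappa$ of $\hat V$. By~\eqref{eq:intro}, the half-width becomes $3.51\{\kappa+c^2(1+\kappa)\}^{1/2}$. At $\kappa=0.01$ it is $0.395$, and the upper endpoint is $-0.734$. The endpoint reaches the threshold at $\kappa\approx0.02$. The finding of elastic demand thus does not rest on the outcome learner, but it does rest on a representer whose loss is within about two percent of the optimum.

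Now take their fine-tuned text-only model as the baseline, with $\bar C_Y^2=0.025$, $\bar C_D^2=0.025/0.975$, and $\bar\rho=1$. Adding the other modalities raises the outcome $R^2$ from $0.1327$ to $0.1341$ and $\hat V$ from $41.95$ to $42.71$. Hence $G_Y\approx0.0016$ and $G_D\approx0.018$, and the region~\eqref{eq:anchored} is about half as wide as the baseline's.

\section{Conclusion}
At a fixed positive scenario strength, the validity of a sensitivity report depends on the accuracy of the representer, while the outcome learner affects its width. An analyst who doubts the representer should report the half-width~\eqref{eq:B}, or state the scenario for a baseline simple enough to be learned. Our guarantees are for coverage, which can be conservative; they do not assert asymptotic linearity for inconsistent learners. They assume independent observations, and the lower bounds leave room for methods that exploit known smoothness or sparsity.

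\appendix

\section{Regularity conditions and a deviation bound}
\label{app:cond}

\subsection{Conditions}
A superscript $\circ$ on $\psi$, $\psi_Y$, or $\psi_\alpha$ denotes evaluation at $(g_\phi,\alpha_\phi)$. Put
\[
w_Y=\frac c2\sqrt{V_{\alpha,\phi}/V_{Y,\phi}},\qquad w_\alpha=\frac c2\sqrt{V_{Y,\phi}/V_{\alpha,\phi}},\qquad
\varphi_\pm=\psi^\circ\pm(w_Y\psi_Y^\circ+w_\alpha\psi_\alpha^\circ),
\]
and let $s_\pm^2=\Var(\varphi_\pm)$.

\begin{assumption}[Fixed representation]
\label{ass:main}
The number of folds $K\ge2$ is fixed, $p_k\ge1/(2K)$, and $c$ is bounded. For a constant $C_m$, $\norm{m(O,h)}\le C_m\norm h$ on $\cH_\phi$. The quantities $V_{Y,\phi}$, $V_{\alpha,\phi}$, and $s_\pm$ are bounded away from zero; only $s_+$ is needed for upper bounds. One of the following holds.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item \emph{Bounded menu.} $M$ is bounded. For some $q>4$, the $L^q$ norms of $Y$, $g_\phi$, and $\alpha_\phi$ are bounded, and those of the fitted heads are $O_\Pp(1)$. The variables $m(O,g_\phi)^2$ and $m(O,\alpha_\phi)^2$ are uniformly integrable, which is automatic when $P$ and $\phi$ are fixed.
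\item \emph{Growing menu.} $\log M=o(\sqrt n)$. With probability tending to one, a fixed constant bounds $|Y|$, $|f|$, and $|m(O,f)|$ for every fitted head $f$ and for $f\in\{g_\phi,\alpha_\phi\}$.
\end{enumerate}
\end{assumption}

Case~(a) has the moment conditions that \cite{src} uses for its sensitivity bounds, and case~(b) has envelopes of the kind it uses for growing menus.

For Section~\ref{sec:tuning}, let a superscript $\star$ denote evaluation at $(g^\star,\alpha^\star)$. For a unit vector $v\in\mathbb R^2$, put
\begin{equation}
\Xi_v=v_1^2\bigl\{\psi_Y^\star-(1-\bar C_Y^2)\psi_Y^\circ\bigr\}-2v_1v_2(\psi^\star-\theta^\star)+v_2^2\bigl\{(1+\bar C_D^2)\psi_\alpha^\circ-\psi_\alpha^\star\bigr\}.
\label{eq:Xi}
\end{equation}

\begin{assumption}[Tuned representations]
\label{ass:tuned}
The law $P$, the baseline $\phi$, and the bounds $\bar C_Y,\bar C_D>0$ are fixed, and $S_\phi>0$. The folds are as in Assumption~\ref{ass:main}, and $\norm{m(O,h)}\le C_m\norm h$ on $L^2(P_W)$. Case~(a) or~(b) of Assumption~\ref{ass:main} holds for the baseline and tuned fits, with $g^\star,\alpha^\star$ subject to the same bounds as $g_\phi,\alpha_\phi$. The baseline fits lie in $\cH_\phi$, are computed outside their evaluation fold, and are within $o_\Pp(n^{-1/4})$ of $(g_\phi,\alpha_\phi)$ in $L^2(P)$. Finally, $\sigma_v^2:=\Var(\Xi_v)>0$ for every unit $v$.
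\end{assumption}

\subsection{A deviation bound}
Throughout the proofs, $C_n\ge1$ denotes an $O_\Pp(1)$ quantity that may change from line to line, and inequalities hold with probability tending to one. Let $\E_{n,k}$ average over $I_k$. Consider functions $\Delta_{jk}$ and numbers $d_{jk}\ge0$, $j\in\mathcal J$, that are determined by the observations outside $I_k$. Put $d_j^2=\sum_kp_kd_{jk}^2$ and
\[
\dev(\Delta_j)=\Bigl|\sum_kp_k(\E_{n,k}-P)\Delta_{jk}\Bigr|+n^{-1/2}\Bigl(\sum_kp_k\E_{n,k}\Delta_{jk}^2\Bigr)^{1/2}.
\]
When $\Delta_j$ is added to a score, the first term bounds the change in its centered mean. The second bounds the change in its standard error, by the triangle inequality.

\begin{lemma}[Localized deviations]
\label{lem:dev}
Let $\omega_n\to\infty$. The following bounds hold uniformly in $j$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Suppose that, for each $k$, the $\Delta_{jk}$ span a space of bounded dimension, and that $\norm{\Delta_{jk}}\le C_nd_{jk}^\beta$ for a fixed $\beta\in(0,1)$. Then $\dev(\Delta_j)\le\omega_nn^{-1/2}d_j+o_\Pp(n^{-1/2})$.
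\item Suppose that $\ell'=\log(2|\mathcal J|)=o(\sqrt n)$, $\norm{\Delta_{jk}}_\infty\le C$, and $\norm{\Delta_{jk}}\le Cd_{jk}$. Then $\dev(\Delta_j)\le\omega_n\sqrt{\ell'/n}\,d_j+o_\Pp(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $k$, condition on the observations outside $I_k$.

(a) Take an orthonormal basis $f_1,\dots,f_N$ of the span. The conditional means of $|I_k|\sum_l\{(\E_{n,k}-P)f_l\}^2$ and $\sum_l\E_{n,k}f_l^2$ are at most $N$. Markov's inequality and Cauchy--Schwarz give $\sqrt n\,\dev(\Delta_j)\le C_nd_j^\beta$ for all $j$. This is at most $\omega_nd_j$ if $d_j\ge(C_n/\omega_n)^{1/(1-\beta)}$. Otherwise it is at most $C_n(C_n/\omega_n)^{\beta/(1-\beta)}=o_\Pp(1)$.

(b) Choose $\nu_n\to\infty$ with $\nu_n\le\omega_n$ and $y:=\nu_n\ell'=o(\sqrt n)$. Apply Bernstein's inequality to $\Delta_{jk}$ and $\Delta_{jk}^2$. Outside an event of probability at most $3K|\mathcal J|e^{-y}\to0$, for a constant $C'$ and all $j,k$,
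\[
|(\E_{n,k}-P)\Delta_{jk}|\le C'\bigl(d_{jk}\sqrt{y/n}+y/n\bigr),\qquad \E_{n,k}\Delta_{jk}^2\le C'(d_{jk}^2+y/n).
\]
The claim follows because $\sqrt{\nu_n}=o(\omega_n)$ and $y/n=o(n^{-1/2})$.
\end{proof}

Every score difference below is a finite sum of terms $\delta F$ and bounded multiples of $m(O,\delta)$. Here $\delta$ is a difference of heads with $\norm\delta\le d_{jk}$, and $F$ is a linear combination of $Y$ and heads with bounded coefficients. In case~(b) of the assumptions, part~(b) of the lemma applies directly. In case~(a), H\"older's inequality and interpolation give
\[
\norm{\delta F}\le\norm\delta_4\norm F_4\le\norm\delta^\beta\norm\delta_q^{1-\beta}\norm F_4,\qquad\beta=\frac{q-4}{2q-4},
\]
and $\norm{m(O,\delta)}\le C_m\norm\delta\le C_n\norm\delta^\beta$, so part~(a) applies.

\section{Fixed representations: proofs}

\subsection{Proof of Proposition~\ref{prop:pop}}
Let $x=\norm{g-g_\phi}$. By~\eqref{eq:id}, $x\le\min(r_g,\sqrt R)$, $|\theta_\phi-T|\le xr_\alpha$, and $S_\phi^2\le(R-x^2)(V+r_\alpha^2)$. This proves the inclusion.

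The objective in~\eqref{eq:B} is concave in $x$. It is the inner product of $(x,\sqrt{R-x^2})$ with $(r_\alpha,c\sqrt{V+r_\alpha^2})$, so Cauchy--Schwarz gives~\eqref{eq:intro} when $r_g=\infty$. For $r_\alpha>0$, it also shows that the maximum is attained at
\begin{equation}
x^\ast=\min\Bigl\{r_g,\ \frac{\sqrt R\,r_\alpha}{\{r_\alpha^2+c^2(V+r_\alpha^2)\}^{1/2}}\Bigr\}.
\label{eq:xstar}
\end{equation}

The left inequality in~\eqref{eq:gap} follows from $x=0$. For the right one, concavity of the square root gives
\[
\sqrt{(R-x^2)(V+r_\alpha^2)}\le\sqrt{RV}+\tfrac12r_\alpha^2\sqrt{R/V}-\tfrac12x^2\sqrt{V/R}.
\]
The maximum of $xr_\alpha-\frac12cx^2\sqrt{V/R}$ over $0\le x\le r_g$ is at most the minimum in~\eqref{eq:gap}.\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
We treat the upper bounds; the lower bounds are symmetric. Abbreviate $V_Y=V_{Y,\phi}$ and $V_\alpha=V_{\alpha,\phi}$. By~\eqref{eq:cons}, we can choose nonrandom $\omega_n\to\infty$ so slowly that
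\[
\omega_n^3\sqrt\ell\,(\bar r_g+r_\alpha)=o_\Pp(1),\qquad\tau_n:=\omega_n\sqrt{\ell/n}\to0.
\]

\emph{Step 1: The three sample means.}
Let $\zeta$, $\zeta_Y$, and $\zeta_\alpha$ be $(\E_n-P)$ applied to $\psi^\circ$, $\psi_Y^\circ$, and $\psi_\alpha^\circ$. The squares of these scores are uniformly integrable, so all three are $O_\Pp(n^{-1/2})$. Apply Lemma~\ref{lem:dev} to the differences between the fitted and oracle scores, with $d_{jk}^2=\norm{\hat g_{jk}-g_\phi}^2+\norm{\hat\alpha_{jk}-\alpha_\phi}^2$. The bound is uniform in $j$, so it holds at $\hat\jmath$, where $d_{\hat\jmath}\le u+t$ in the notation of~\eqref{eq:errors}. Since $\tau_nt=o_\Pp(n^{-1/2})$, each of the three deviations is at most
\[
\eta:=\tau_nu+o_\Pp(n^{-1/2}).
\]
Using~\eqref{eq:id} in each fold, and Cauchy--Schwarz across folds, we obtain
\begin{equation}
\begin{gathered}
|\hat\theta-\theta_\phi-\zeta|\le ur_\alpha+\eta,\\
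|\hat R-V_Y-u^2-\zeta_Y|\le\eta,\qquad|\hat V-V_\alpha+t^2-\zeta_\alpha|\le\eta.
\end{gathered}
\label{eq:three}
\end{equation}
Here $u=O_\Pp(1)$, while $t$ and $\eta$ are $o_\Pp(1)$. Hence $\hat R$, $\hat V$, and their inverses are $O_\Pp(1)$, and every $x\in[0,u]$ is feasible in the definition of $B(\hat R,\hat V)$.

\emph{Step 2: The half-width.}
On the rectangle $[V_Y/2,\,2V_Y+u^2]\times[V_\alpha/2,\,2V_\alpha]$, both partial derivatives of $G(a,b)=\sqrt{ab}$ lie in $[1/C_n,C_n]$. For $0\le x\le u$, \eqref{eq:three} and $t\le r_\alpha$ therefore give
\begin{align*}
G(\hat R-x^2,\hat V+r_\alpha^2)&\ge G(V_Y+\zeta_Y+u^2-x^2-\eta,\ V_\alpha+\zeta_\alpha-\eta)\\
&\ge G(V_Y+\zeta_Y,V_\alpha+\zeta_\alpha)+(u^2-x^2)/C_n-2C_n\eta.
\end{align*}
By Taylor's theorem, $cG(V_Y+\zeta_Y,V_\alpha+\zeta_\alpha)=cS_\phi+w_Y\zeta_Y+w_\alpha\zeta_\alpha+O_\Pp(1/n)$.

\emph{Step 3: The standard error.}
By~\eqref{eq:three}, the weights used in $\hat s_+$ differ from $(w_Y,w_\alpha)$ by at most $C_nu+o_\Pp(1)$. Each fitted score differs from its oracle version by at most $\sqrt n\,\eta$ in empirical $L^2$ norm. Uniform integrability gives $\mathrm{sd}_n(\varphi_+)=s_++o_\Pp(1)$. As $n^{-1/2}\le\tau_n$ for large $n$,
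\[
|\hat s_+-s_+|/\sqrt n\le C_n\tau_nu+o_\Pp(n^{-1/2}).
\]

\emph{Step 4: The outcome error pays for itself.}
Steps 1--3 give
\[
U^B-\theta_\phi^+\ge(\E_n-P)\varphi_++z_{1-\gamma}s_+/\sqrt n+A_n-o_\Pp(n^{-1/2}),
\]
where
\[
A_n=\max_{0\le x\le u}\bigl\{c(u^2-x^2)/C_n-(u-x)r_\alpha\bigr\}-C_n\tau_nu.
\]
If $u\le\omega_n^2\bar r_g$, take $x=u$. Then $A_n\ge-C_n\omega_n^3\sqrt{\ell/n}\,\bar r_g=-o_\Pp(n^{-1/2})$.

If $u>\omega_n^2\bar r_g$, then $\bar r_g<r_g$. So $c>0$, and $r_\alpha+\sqrt{\ell/n}=c\bar r_g<cu/\omega_n^2$. It follows that $r_\alpha+C_n\tau_n\le C_ncu/\omega_n$. Taking $x=0$ gives
\[
A_n\ge cu^2\,(1/C_n-C_n/\omega_n)\ge0.
\]
In both cases,
\begin{equation}
U^B-\theta_\phi^+\ge(\E_n-P)\varphi_++z_{1-\gamma}s_+/\sqrt n-o_\Pp(n^{-1/2}).
\label{eq:compare}
\end{equation}

\emph{Step 5: Conclusion.}
Lindeberg's theorem gives $\sqrt n(\E_n-P)\varphi_+/s_+\Rightarrow N(0,1)$, which proves~(i). By~\eqref{eq:gap}, $U^B-U\le C_n(\bar r_gr_\alpha+cr_\alpha^2)$. Under~\eqref{eq:rate}, inequality~\eqref{eq:compare} therefore holds for $U$, which proves~(ii).

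A valid scenario gives $\theta_\phi^-\le\theta^\star\le\theta_\phi^+$. Moreover, $\theta^\star$ is at least $cS_\phi$ from one of the endpoints. If $\sqrt n\,c\to\infty$, then by~\eqref{eq:compare} or its lower analogue the bound on that side fails with probability tending to zero, as in~\cite{im}.

For the corollary, $\sqrt\ell=o(n^{1/4})$ and $r_\alpha=o_\Pp(n^{-1/4})$ give $\bar r_g=o_\Pp(n^{-1/4})$. Conditions~\eqref{eq:cons} and~\eqref{eq:rate} follow.\qed

\section{Tuned representations: proofs}

\subsection{Proof of Proposition~\ref{prop:tuned}}
By Pythagoras, $R(g^\star)=(1-C_Y^2)V_{Y,\phi}$ and $V(\alpha^\star)=(1+C_D^2)V_{\alpha,\phi}$. Apply~\eqref{eq:id} with $L^2(P_W)$ in place of $\cH_\phi$. It gives $\theta^\star-T=\langle g-g^\star,\alpha-\alpha^\star\rangle$ and
\[
\norm{g-g^\star}^2=(C_Y^2-G_Y)V_{Y,\phi},\qquad\norm{\alpha-\alpha^\star}^2=(C_D^2-G_D)V_{\alpha,\phi}.
\]
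Cauchy--Schwarz completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:tuned}}
\emph{Step 1: Reduction to one loss.}
Let $\hat\Xi_{j,v}$ be~\eqref{eq:Xi} with the $j$th tuned pair in place of $(g^\star,\alpha^\star)$ and the baseline fits in place of $(g_\phi,\alpha_\phi)$. For $v=(\lambda,\mp1)/\sqrt{1+\lambda^2}$,
\[
\hat\Xi_{j,v}=\pm\frac{2\lambda}{1+\lambda^2}\,(\chi^\pm_{j,\lambda}-\theta^\star).
\]
Thus $U_{j,\lambda}(z)$, or $L_{j,\lambda}(z)$ for the other sign, misses $\theta^\star$ exactly when
\[
N_{j,v}:=\E_n\hat\Xi_{j,v}+z\,\mathrm{sd}_n(\hat\Xi_{j,v})/\sqrt n<0.
\]
Expanding the square shows that, with $f=v_1g+v_2\alpha$,
\begin{equation}
v_1^2\psi_Y-2v_1v_2\psi-v_2^2\psi_\alpha=(v_1Y-f)^2-2v_2m(O,f).
\label{eq:oneloss}
\end{equation}
Let $f_{jk}=v_1\hat g_{jk}+v_2\hat\alpha_{jk}$, $f^\star=v_1g^\star+v_2\alpha^\star$, and $\delta=f_{jk}-f^\star$. Replacing $f^\star$ by $f_{jk}$ changes~\eqref{eq:oneloss} by
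\[
\Delta_{(j,v)k}=\delta\,(f_{jk}+f^\star-2v_1Y)-2v_2m(O,\delta).
\]
Since $\E[Y\delta]=\langle g^\star,\delta\rangle$ and $\E[m(O,\delta)]=\langle\alpha^\star,\delta\rangle$, the mean of this change is $d_{(j,v)k}^2:=\norm\delta^2$.

\emph{Step 2: Uniform deviations.}
In case~(a), the functions $\Delta_{(j,v)k}$ span a space of dimension at most $3M$ for each $k$, so Lemma~\ref{lem:dev}(a) applies. In case~(b), apply Lemma~\ref{lem:dev}(b) with $v$ on a grid of $n$ equally spaced unit vectors, noting that $\log(2Mn)=o(\sqrt n)$. Both $\Delta$, in sup norm, and $d$ are Lipschitz in $v$ with bounded constants, so leaving the grid costs $O(1/n)$. Taking $\omega_n\to\infty$ slowly, we obtain in either case a sequence $\tau_n=o(n^{-1/4})$ such that, uniformly in $(j,v)$,
\[
\dev(\Delta_{(j,v)})\le\tau_nd_{(j,v)}+o_\Pp(n^{-1/2}).
\]
The baseline differences $\tilde\psi_Y-\psi_Y^\circ$ and $\tilde\psi_\alpha-\psi_\alpha^\circ$ have means $o_\Pp(n^{-1/2})$ by~\eqref{eq:id}, and $L^2$ norms $o_\Pp(1)$. By the conditional Chebyshev and Markov inequalities, their deviations are $o_\Pp(n^{-1/2})$.

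\emph{Step 3: Comparison with the oracle.}
The scenario gives $P\Xi_v\ge0$, by the first sentence of the preceding proof. Each $\Xi_v$ is a combination, with bounded coefficients, of three fixed square-integrable variables. Hence $\mathrm{sd}_n(\Xi_v)=\sigma_v+o_\Pp(1)$ uniformly in $v$. With $d=d_{(j,v)}$, Steps~1 and~2 give
\[
N_{j,v}\ge(\E_n-P)\Xi_v+z\sigma_v/\sqrt n+d^2-(1+z)\tau_nd-o_\Pp(n^{-1/2}).
\]
Now $d^2-(1+z)\tau_nd\ge-(1+z)^2\tau_n^2/4=-o(n^{-1/2})$, whatever the value of $d$. Therefore, uniformly in $v$,
\begin{equation}
\sqrt n\,\min_jN_{j,v}\ge\sqrt n(\E_n-P)\Xi_v+z\sigma_v-o_\Pp(1).
\label{eq:compare2}
\end{equation}

\emph{Step 4: Critical values.}
In part~(i), the vector $\hat v$ determined by $\hat\lambda$ converges in probability to a fixed $v_0$. Replacing $\hat v$ by $v_0$ changes the right side of~\eqref{eq:compare2} by $o_\Pp(1)$, and the central limit theorem gives the claim.

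Part~(ii) follows from Scheff\'e's argument. Let $f_1,\dots,f_N$, $N\le3$, be an orthonormal basis of the span of the centered $\Xi_v$. By Cauchy--Schwarz,
\[
\sup_v\frac{n\{(\E_n-P)\Xi_v\}^2}{\sigma_v^2}\le\sum_{l\le N}n(\E_nf_l)^2,
\]
and the right side has a chi-squared limit with $N$ degrees of freedom. By compactness, $\inf_v\sigma_v>0$, so the remainder in~\eqref{eq:compare2} is negligible.\qed

\section{Lower bounds}
\label{app:lower}

\subsection{Splitting and hiding}
All laws in this appendix concern the ATE with $Y\in\{-1,1\}$. Call a law \emph{$a$-interior} if its propensity score lies in $[a,1-a]$ and its regression is bounded in absolute value by $1-a$.

\begin{lemma}[Splitting]
\label{lem:split}
Let $Q$ be an $a$-interior law of $(Y,D,X')$ with nuisances $(g,\alpha)$, and let $0<r\le a^3/4$ and $|x|\le a^3/4$. There is an $(a/2)$-interior law of $(Y,D,X',\varsigma)$ with marginal $Q$, in which $\varsigma$ is a fair sign independent of $X'$, and whose nuisances $(g',\alpha')$ given $(D,X',\varsigma)$ satisfy
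\[
\norm{\alpha'-\alpha}=r,\qquad g'-g=(x/r)(\alpha'-\alpha).
\]
Conditioning on $\varsigma$ raises the target by $xr$, lowers the residual variance by $x^2$, and raises the second moment of the representer by $r^2$. It changes the propensity score by at most $r$ and the regression by at most $2|x|/a^2$, uniformly.
\end{lemma}

\begin{proof}
For $0<b\le a/2$, let the new propensity score be $\pi'=\pi+b\varsigma$. This preserves the law of $(D,X')$, and
\[
\Delta:=\alpha'-\alpha=-b\varsigma\Bigl\{\frac D{\pi\pi'}+\frac{1-D}{(1-\pi)(1-\pi')}\Bigr\},\qquad b\le|\Delta|\le 2b/a^2.
\]
Bayes' rule gives $\E[\Delta\mid D,X']=0$. The norm $\norm\Delta$ is continuous in $b$, tends to zero with $b$, and is at least $b$. It therefore equals $r$ for some $b\le r$. Set $g'=g+(x/r)\Delta$, so that $|g'-g|\le2|x|/a^2\le a/2$. Since $\E[g'\mid D,X']=g$ and $Y$ is binary, the marginal law is $Q$. The three increments follow from~\eqref{eq:id}.
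\end{proof}

We hide a sign $\varsigma$ in a uniform coordinate $\xi$ as follows. Cut $[0,1]$ into $J$ equal intervals and take $\varepsilon\in\{-1,1\}^J$. Put $\varsigma(\xi)=\varepsilon_l$ on the left half of interval $l$ and $\varsigma(\xi)=-\varepsilon_l$ on its right half. For every $\varepsilon$, $\varsigma(\xi)$ is a fair sign, so the targets and norms of Lemma~\ref{lem:split} are unchanged.

\begin{lemma}[Hiding]
\label{lem:hide}
Split a law $Q$ of $(Y,D,X)$ at most twice, hiding the first sign in $\xi_1$ and the second in $\xi_2$. Draw the sign vectors independently and uniformly, and then draw $n$ observations. The resulting law of the sample is within $n^2/J$ in total variation of $(Q\otimes\mathrm{Unif}[0,1]^2)^n$.
\end{lemma}

\begin{proof}
With probability at least $1-n^2/J$, no two values of $\xi_1$ share an interval and no two values of $\xi_2$ do. Conditionally on any such values, the hidden signs of the $n$ observations are independent, fair, and independent of the $X_i$. The triples $(Y_i,D_i,X_i)$ are then independent with law $Q$.
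\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof, $V_Y$, $V_\alpha$, $w_Y$, $w_\alpha$, and $\varphi_+$ refer to $P_0$. Write $F(x;R,V)$ for the objective in~\eqref{eq:B}. By~\eqref{eq:xstar}, its maximizer tends to zero uniformly for $(R,V)$ near $(V_Y,V_\alpha)$. As $x\to0$ and $(R,V)\to(V_Y,V_\alpha)$, the gradient of $F$ in $(R,V)$ is $(w_Y,w_\alpha)+o(1)$.

\emph{Step 1: Attainment.}
Condition~\eqref{eq:cons} holds because $\sqrt n\,r_\alpha\to\infty$, and Assumption~\ref{ass:main}(b) holds along every sequence of laws in $\cP_n$. So $U^B$ is honest by Theorem~\ref{thm:main}. Under $P_0$ the heads are exact. The difference $B(\hat R,\hat V)-B_0$ lies between the values of $F(x;\hat R,\hat V)-F(x;V_Y,V_\alpha)$ at the population maximizer and at the sample maximizer. Hence
\[
U^B=\theta_0+B_0+(\E_n-P_0)\varphi_++z_{1-\gamma}s_0/\sqrt n+o_{P_0}(n^{-1/2}),
\]
which gives equality in~\eqref{eq:envelope}.

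\emph{Step 2: A least favorable family.}
Fix $h'>h$. Let $Q_n$ be the law of $(Y,D,X)$ with density $1+h'(\varphi_+-P_0\varphi_+)/(s_0\sqrt n)$ relative to $P_0$. Since $\varphi_+$ is bounded, the nuisances of $Q_n$ are within $C/\sqrt n$ of $(g_0,\alpha_0)$ in sup norm, for a constant $C$. By~\eqref{eq:id} under $Q_n$, its target and scales $(\theta_n,V_{Y,n},V_{\alpha,n})$ are the $Q_n$-means of the three scores at $(g_0,\alpha_0)$, up to $O(1/n)$. They are therefore within $O(n^{-1/2})$ of $(\theta_0,V_Y,V_\alpha)$, and
\[
\theta_n-\theta_0+w_Y(V_{Y,n}-V_Y)+w_\alpha(V_{\alpha,n}-V_\alpha)=h's_0/\sqrt n+O(1/n).
\]
Let $x^\ast$ attain $B_0$. Split $Q_n$ with $r=r_\alpha-C/\sqrt n>0$ and $x=\max(x^\ast-C/\sqrt n,0)$, and hide the sign in $\xi_1$, with $J=n^3$.

By the triangle inequality, the heads $(g_0,\alpha_0)$ have errors at most $r_g$ and $r_\alpha$ under each resulting law. The nuisances and the density of $(Y,D,X)$ change by $o(1)$ uniformly, so $s_+=s_0+o(1)$. For large $n$, these laws are thus $(\epsilon/2)$-interior and belong to $\cP_n$. Because $x^\ast$ and $r_\alpha$ tend to zero, replacing $(x^\ast,r_\alpha)$ by $(x,r)$ changes their product and their squares by $o(n^{-1/2})$. The common endpoint of the family is
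\begin{align*}
\theta_\phi^+&=\theta_n+xr+c\sqrt{(V_{Y,n}-x^2)(V_{\alpha,n}+r^2)}\\
&=\theta_0+B_0+h's_0/\sqrt n+o(n^{-1/2}).
\end{align*}

\emph{Step 3: The envelope.}
For large $n$, the event in~\eqref{eq:envelope} implies $\tilde U<\theta_\phi^+$ under every law in the family. By honesty and Lemma~\ref{lem:hide}, it has probability at most $\gamma+o(1)$ under $(Q_n\otimes\mathrm{Unif}[0,1]^2)^n$. Under $P_0$, the log likelihood ratio of this law to $P_0^n$ converges to $N(-h'^2/2,h'^2)$. The Neyman--Pearson lemma bounds the limiting $P_0$-probability of the event by $\Phi(h'-z_{1-\gamma})$. Letting $h'\downarrow h$ proves~(i).

\emph{Step 4: Necessity of the rate.}
If~\eqref{eq:rate} holds, $U$ is honest by Theorem~\ref{thm:main}. For the converse, there is a constant $C'\ge1$ such that, for small $x$ and $r_\alpha$,
\[
F(x;V_Y,V_\alpha)-c\sqrt{V_YV_\alpha}\ge xr_\alpha-C'cx^2+cr_\alpha^2/C'.
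\]
Take $x=\min(r_g,r_\alpha/c)/(2C')$, so that $C'cx^2\le xr_\alpha/2$. For large $n$ we have $\bar r_g\le2\min(r_g,r_\alpha/c)$. Hence $B_0-c\sqrt{V_YV_\alpha}$ is at least a constant multiple of $\bar r_gr_\alpha+cr_\alpha^2$. If~\eqref{eq:rate} fails, this gap exceeds $h_0s_0/\sqrt n$ along a subsequence, for some $h_0>0$. Along it, any $\tilde U=U+o_{P_0}(n^{-1/2})$ has
\[
\liminf P_0\{\tilde U<\theta_0+B_0\}\ge\Phi(h_0-z_{1-\gamma})>\gamma.
\]
This violates~\eqref{eq:envelope} at $h=0$ and proves~(ii).

\emph{Step 5: The causal target.}
The laws of Step~2 have $\theta^\star=\theta_\phi$, which settles the case $c=0$. If $c>0$, split them again with $a=\epsilon/2$, $x=\bar C_YV_{Y,\phi}^{1/2}$, and $r=\bar C_DV_{\alpha,\phi}^{1/2}$. This is allowed because $V_{Y,\phi}\le1$ and $V_{\alpha,\phi}\le4/\epsilon$. Hide the new sign in $\xi_2$. The law of $(Y,D,X_\phi)$ is unchanged, and the full law is $(\epsilon/4)$-interior. Moreover $(\rho,C_Y,C_D)=(1,\bar C_Y,\bar C_D)$, so the scenario is valid and $\theta^\star=\theta_\phi^+$. Steps~3 and~4 now apply to $\theta^\star$.\qed

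\subsection{Proof of Proposition~\ref{prop:menu}}
Let $Y$ and $S=2D-1$ be fair signs and $X_\phi$ be uniform on $[0,1]$, all independent. Then $g_\phi=0$, $\alpha_\phi=2S$, $\psi_\alpha^\circ\equiv4$, and $\theta_\phi^+=2c$. Let $\mathbf 1_l$ indicate that $X_\phi$ lies in the $l$th of $J$ equal intervals. The menu consists of $g_\varepsilon=b\sum_l\varepsilon_l\mathbf 1_l$, $\varepsilon\in\{-1,1\}^J$, with $b=b_n\to0$ chosen below.

We have $m(O,g_\varepsilon)=0$, $\hat R=1-2\E_n[Yg_\varepsilon]+b^2$, and $\sqrt{1+y}\le1+y/2$. All the $\hat s_+$ are bounded. Therefore
\[
\min_\varepsilon U\le2c-2bH_n+cb^2+O_\Pp(n^{-1/2}),\qquad H_n:=\sum_l\bigl|\E_n[(S+cY)\mathbf 1_l]\bigr|.
\]
The centered sum $\Sigma_l=n\E_n[(S+cY)\mathbf 1_l]$ has variance $(1+c^2)n/J$ and fourth moment $O(n^2/J^2)$. By H\"older's inequality, $\E|\Sigma_l|\ge(\E\Sigma_l^2)^{3/2}/(\E\Sigma_l^4)^{1/2}$. So $\E H_n\ge2\kappa\sqrt{J/n}$ for a constant $\kappa>0$. Changing one observation changes $H_n$ by $O(1/n)$, so $\Var(H_n)=O(1/n)$ by the Efron--Stein inequality. Thus $H_n\ge\kappa\sqrt{J/n}$ with probability tending to one. With $b=(\kappa/c)\sqrt{J/n}$,
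\[
\min_\varepsilon U\le\theta_\phi^+-\frac{\kappa^2J}{cn}+O_\Pp(n^{-1/2}),
\]
and $J/\sqrt n\to\infty$ completes the proof.\qed

\subsection{Sharpness of the tuned region}

\begin{proposition}[The tuned region cannot be shortened]
\label{prop:sharp}
Let $P_0$ be as in Section~\ref{sec:lower}, but let the baseline space $\cH_\phi$ consist of functions of $(D,X)$. Take $(g_0,\alpha_0)$ as the tuned pair, and suppose that
\[
A_Y=(\bar C_Y^2-G_Y)V_{Y,\phi}\qquad\text{and}\qquad A_\alpha=(\bar C_D^2-G_D)V_{\alpha,\phi}
\]
lie in $(0,\epsilon^6/16]$. Suppose $P\{\tilde U<\theta^\star\}\le\gamma$ for every law $P$ that agrees with $P_0$ on $(Y,D,X)$ and has $C_Y\le\bar C_Y$ and $C_D\le\bar C_D$. Then
\[
P_0\bigl\{\tilde U<\theta_0+\sqrt{A_YA_\alpha}\bigr\}\le\gamma.
\]
The symmetric statement holds for lower bounds.
\end{proposition}

\begin{proof}
Split the law of $(Y,D,X)$ with $r=\sqrt{A_\alpha}$ and $x=\sqrt{A_Y}$, and hide the sign in $\xi_1$. The baseline quantities are unchanged. The new laws have $R(g^\star)=(1-\bar C_Y^2)V_{Y,\phi}$ and $V(\alpha^\star)=(1+\bar C_D^2)V_{\alpha,\phi}$, so $C_Y=\bar C_Y$ and $C_D=\bar C_D$. Their target is $\theta^\star=\theta_0+\sqrt{A_YA_\alpha}$, the upper endpoint of~\eqref{eq:anchored}. Apply Lemma~\ref{lem:hide} and let $J\to\infty$. For lower bounds, take $x=-\sqrt{A_Y}$.
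\end{proof}

\end{document}
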